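\documentclass{article}

\usepackage{amsthm, amsmath, amsfonts, amssymb}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks, citecolor=blue, urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}

\title{\normalsize A short proof of the central limit theorem for network statistics\\ under sampling without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For experiments that treat a fixed number of the $N$ units in a network of bounded degree, \citet{choi2023} showed that a sum of bounded local statistics is asymptotically normal if its variance is at least $N^{1/2+\delta}$. We give a short proof of this theorem. The proof rests on one covariance identity, obtained by swapping the treatments of two units. It requires no martingale limit theorem, concentration inequality, comparison with independent sampling, or counting of assignments. It also shows more: the variance need only diverge, the treated fraction may be arbitrary, and the Wasserstein distance to the normal is at most a constant divided by the standard deviation, which is the best possible rate. The same tools give a short proof of coverage for Choi's interval for the prevalence of indirect effects.
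\end{abstract}

\section{Introduction}

In an experiment on a network, a test statistic is often a sum of $N$ terms, each determined by the treatments in one unit's neighborhood. When treatments are independent, most pairs of terms are independent too, and normality follows from standard results for dependency graphs. When the number of treated units is fixed in advance, every pair of terms may be dependent. \citet[Theorem 1]{choi2023} proved that the sum is still asymptotically normal if its variance is at least $N^{1/2+\delta}$, and used this to justify a confidence bound on the number of units that experience spillovers. That proof reveals the treated units one at a time and applies a martingale central limit theorem. The conditional variances are controlled by the Azuma--Hoeffding inequality, and the hypotheses of the two theorems are checked in four lemmas involving counting and a coupled copy of the sampling process.

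In this paper, we derive the theorem from an exact formula for the covariance of a local function with an arbitrary function $F$, in terms of the changes in $F$ when two units swap treatments (Lemma \ref{le: swap}). The formula does two jobs. It is the integration by parts needed for Stein's method. It also shows that functions of disjoint small sets of units have correlation $O(1/N)$, so that a sum of local functions obeys the same variance bound as under independent assignment, up to a constant (Lemma \ref{le: variance}). This one variance bound controls both error terms in Stein's method.

The result is a finite-sample bound that contains Choi's theorem. We also reprove his theorem on interval coverage, and give an example showing that our variance condition and rate cannot be improved.

\section{Related Literature}

The closest work is \citet{choi2023}, from which we take the setting and most of the notation. More recently, \citet{he2026} proved central limit theorems for weighted estimators in two-stage experiments with interference and complete randomization. They also use Stein's method, building a coupled array for each summand so that the coupled sum is only weakly dependent on it. Their designs differ from ours, and we do not claim to recover their results. Other approaches to a fixed sample size include coupling with independent sampling \citep{hajek1960}, conditional limit theorems \citep{dey2023, zhu2021}, and bounds on joint cumulants of all orders \citep{feray2018}. The first two call for a limit theorem under another design, followed by a transfer to the design of interest. Our argument stays within the given design and estimates only variances.

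Several of our ingredients have known sources. The method is that of \citet{stein1986}. Our identity \eqref{eq: identity Z} defines a Stein coupling in the sense of \citet{chen2010}, and the last step of our proof is the calculation behind their Corollary 2.2. Telescoping covariance identities were used for normal approximation by \citet{chatterjee2008} in the independent case. For permutations, \citet[Lemma 2.1]{chen2020} use one random transposition per coordinate, as in the Fisher--Yates shuffle, to prove an Efron--Stein inequality. Lemma \ref{le: swap} applies this idea inside each neighborhood separately, which keeps the coefficients local. The $O(1/N)$ dependence between disjoint sets of units is also well known, and appears in \citet{choi2023} and \citet{karwa2026}.

\citet{barbour2019} use a Stein coupling for local statistics of the configuration model. For bounded neighborhoods their error is of order $N/\sigma^3 + \sqrt{N}/\sigma^2$, where $\sigma^2$ is the variance. A bound of that form needs $\sigma^2 \gg N^{2/3}$, and so would not give Choi's theorem at full strength. We avoid this loss by a reverse Poincar\'e inequality, \eqref{eq: energy} below. Such inequalities are usually read off from the spectrum of the swap chain \citep{diaconis1987, filmus2016}. Here it follows in one line from Lemma \ref{le: variance}.

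\section{Problem Formulation}

\subsection{Preliminaries}

Let $X \in \{0,1\}^N$ be the vector of treatments, and for $A \subseteq [N]$ write $X_A = (X_i)_{i \in A}$. Let $G \in \{0,1\}^{N \times N}$ be the adjacency matrix of a directed network on the units, and let
\[ \bar{\eta}_k = \{k\} \cup \{i : G_{ki} = 1\} \]
be the closed neighborhood of unit $k$. Distance from normality will be measured by the Wasserstein distance
\[ d_W(Z, N(0,1)) = \sup_{h} |\E h(Z) - \E h(\xi)|, \]
where $\xi$ is standard normal and $h$ ranges over the 1-Lipschitz functions on $\mathbb{R}$. Convergence in $d_W$ implies convergence in distribution.

\subsection{Interval Estimation} \label{sec: interval}

The following construction of \citet{choi2023} is needed only for Theorem \ref{th: coverage}. Let $Y \in \{0,1\}^N$ be the observed outcomes, which may depend on $X$ in any way. Let $\theta_i^* \in \{0,1\}$ be a counterfactual outcome determined by $X_i$, such as the outcome of unit $i$ if it kept its treatment and nobody else were treated. The estimand is $\psi = \sum_i |Y_i - \theta_i^*|$.

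Given known weights $u = u(X) \in \mathbb{R}^N$, a candidate $\theta$ for $\theta^*$ is tested using the statistic $u^T\theta$ and the variance estimate
\[ V(\theta) = \sum_{i,j} \theta_i \theta_j Q_{ij}, \qquad Q_{ij} = \E[u_i u_j \mid X_i, X_j]. \]
Fix $\alpha \in (0,1/2)$, with normal quantile $z_{1-\alpha}$. Let $\Theta$ be the set of $\theta \in \{0,1\}^N$ satisfying at least one of
\begin{equation} \label{eq: accept}
(u^T\theta)^2 \leq z_{1-\alpha}^2 V(\theta), \qquad\qquad |u^T\theta| \leq N^{1/3}.
\end{equation}
The lower confidence bound is $\hat{\psi} = \min_{\theta \in \Theta} \sum_i |Y_i - \theta_i|$.

\section{Asymptotics}

We state the assumptions, followed by the results on normality and coverage.

\subsection{Assumptions}

Assumptions \ref{as: sampling}--\ref{as: local} concern the design, the network, and the statistic. They are Assumptions 1, 2, and 4 of \citet{choi2023}, except that $T/N$ is unrestricted.

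\begin{assumption} \label{as: sampling}
$X$ is uniformly distributed over the vectors in $\{0,1\}^N$ with exactly $T$ ones.
\end{assumption}

\begin{assumption} \label{as: degree}
Every row and every column of $G$ sums to at most $d_{\max}$.
\end{assumption}

\begin{assumption} \label{as: local}
$\tau = \sum_{k=1}^N v_k$, where each $v_k$ is a function of $X_{\bar{\eta}_k}$ and $|v_k| \leq C$.
\end{assumption}

Assumption \ref{as: weights} collects the conditions used for coverage. It implies Assumption \ref{as: local} with $v_k = u_k\theta_k^*$.

\begin{assumption} \label{as: weights}
$\rho \leq T/N \leq 1-\rho$ for some $\rho > 0$, and $\tau = u^T\theta^*$, where for every $i \in [N]$
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\E[u_i \mid X_i] = 0$; \label{item: mean}
\item $u_i$ is a function of $X_{\bar{\eta}_i}$ and $|u_i| \leq C$; \label{item: u}
\item $\theta_i^* \in \{0,1\}$ is a function of $X_i$. \label{item: theta}
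\end{enumerate}
\end{assumption}

\subsection{Asymptotic Normality}

Theorem \ref{th: clt} is the main result. Its proof is in Appendix \ref{sec: clt proof}.

\begin{theorem} \label{th: clt}
Let Assumptions \ref{as: sampling}--\ref{as: local} hold, with $\sigma^2 = \Var \tau > 0$. Then $Z = (\tau - \E\tau)/\sigma$ satisfies
\[ d_W(Z, N(0,1)) \leq \frac{144\,(d_{\max}+1)^8\, C}{\sigma}. \]
In particular, $Z \rightarrow_d N(0,1)$ along any sequence of experiments in which $d_{\max}$ and $C$ are fixed and $\Var \tau \rightarrow \infty$.
\end{theorem}

\begin{remark}
Theorem 1 of \citet{choi2023} is the special case of the last statement in which $\rho \leq T/N \leq 1-\rho$ and $\Var \tau \geq N^{1/2+\delta}$, for fixed $\rho, \delta > 0$.
\end{remark}

\begin{remark}
The proof never uses that the treatments are binary. It applies unchanged when $X$ is a uniformly random permutation of any fixed vector, as in an experiment with several arms.
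\end{remark}

\subsection{Interval Coverage}

Theorem \ref{th: coverage} restates Theorem 2 of \citet{choi2023}. Its proof, in Appendix \ref{sec: coverage proof}, reuses Lemma \ref{le: variance} to show that the variance estimate is consistent.

\begin{theorem} \label{th: coverage}
Along any sequence of experiments satisfying Assumptions \ref{as: sampling}, \ref{as: degree}, and \ref{as: weights} with $\rho$, $d_{\max}$, and $C$ fixed,
\[ \liminf_{N \rightarrow \infty} P(\hat{\psi} \leq \psi) \geq 1 - 2\alpha. \]
\end{theorem}

\section{Example}

Place $N \geq 4$ units on a cycle, and let $\tau = \sum_k X_k X_{k+1}$ count the adjacent treated pairs, so that $d_{\max} = C = 1$. This is equivalent to the classical runs statistic on a circle, and
\[ \sigma^2 = \frac{T(T-1)(N-T)(N-T-1)}{(N-1)^2(N-2)}, \]
which is of order $T^2/N$ for $2 \leq T \leq N/2$. In this range, Theorem \ref{th: clt} gives normality whenever $T/\sqrt{N} \rightarrow \infty$.

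Since $\tau$ is an integer, $Z$ lies on a lattice of spacing $1/\sigma$. Hence there is no normal limit if $\sigma$ stays bounded. Moreover, let $h(z)$ be the distance from $z$ to the lattice, so that $\E h(Z) = 0$. If $\sigma \geq 1$, then $[-1,1]$ contains at least $\sigma$ periods of $h$, each with integral $1/(4\sigma^2)$, and the normal density there exceeds $1/5$. Thus $d_W(Z,N(0,1)) \geq 1/(20\sigma)$, and the rate in Theorem \ref{th: clt} is sharp.

\appendix

\section{Proof of Theorem \ref{th: clt}} \label{sec: clt proof}

\subsection{Preliminaries}

We identify a function $F$ on the support of $X$ with the random variable $F(X)$, and write $\|F\|_q$ for its $L^q$ norm. For $i,j \in [N]$, let $X^{ij}$ be $X$ with entries $i$ and $j$ swapped (so $X^{ii} = X$), and let
\[ \Delta_{ij}F = F(X) - F(X^{ij}). \]
If $F$ is a function of $X_A$, then $\Delta_{ij}F$ is a function of $X_{A \cup \{i,j\}}$, and it vanishes if $i,j \notin A$. Since $(X,X^{ij})$ and $(X^{ij},X)$ have the same distribution, all functions $F$ and $H$ satisfy
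\begin{equation} \label{eq: adjoint}
\E[H\,\Delta_{ij}F] = \E[F\,\Delta_{ij}H], \qquad \|\Delta_{ij}F\|_2 \leq 2\|F\|_2.
\end{equation}

\subsection{Proof of Theorem \ref{th: clt}}

The only result that we quote is the standard bound on the solution of Stein's equation \citep[Lemma 2.4]{chen2011}.

\begin{theorem} \label{th: stein}
For every 1-Lipschitz $h$ there is a differentiable $\phi$ with $\phi'(z) - z\phi(z) = h(z) - \E h(\xi)$ for all $z \in \mathbb{R}$, such that $|\phi'| \leq 1$ and $\phi'$ is 2-Lipschitz.
\end{theorem}

\noindent Lemma \ref{le: swap} is the covariance identity, and Lemma \ref{le: variance} is the variance bound that it implies. Both need only Assumption \ref{as: sampling}, and their proofs are in Section \ref{sec: lemmas}.

\begin{lemma} \label{le: swap}
Let $v$ be a function of $X_A$. There are functions $g_{ij}$ of $X_A$, with $\|g_{ij}\|_q \leq |A|\,\|v\|_q$ for $q = 2, \infty$, such that for every $F$
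\[ \Cov(v,F) = \frac{1}{N} \sum_{i \in A} \sum_{j=1}^N \E[g_{ij}\,\Delta_{ij}F]. \]
\end{lemma}

\begin{lemma} \label{le: variance}
Let $(y_a)$ be a finite family in which $y_a$ is a function of $X_{B_a}$. If $|B_a| \leq s$ for all $a$, and each unit lies in $B_a$ for at most $r$ indices $a$, then
\[ \Var\Big(\sum_a y_a\Big) \leq 3s^2 r \sum_a \E y_a^2. \]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th: clt}]
Let $d = d_{\max}+1$, $K = 24d^6$, and $\varepsilon = d^2C/\sigma$. Let $U_i$ be the union of the at most $d$ neighborhoods $\bar{\eta}_k$ that contain $i$. Then $i \in U_i$ and $|U_i| \leq d^2$, and $\ell \in U_i$ if and only if $i \in U_\ell$. So each of the $N^2$ sets $U_i \cup U_j$ has size at most $2d^2$, and each unit lies in at most $2d^2N$ of them. By Lemma \ref{le: variance},
\begin{equation} \label{eq: pair variance}
\Var\Big(\frac{1}{N}\sum_{i,j} y_{ij}\Big) \leq \frac{K}{N} \sum_{i,j} \E y_{ij}^2 \qquad \text{if each $y_{ij}$ is a function of $X_{U_i \cup U_j}$.}
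\end{equation}
The difference $D_{ij} = \Delta_{ij}Z$ is such a function, because the swap can change $v_k$ only if $\bar{\eta}_k$ contains $i$ or $j$. We proceed in three steps.

\begin{enumerate}
\item Let $\mathcal{E} = \frac{1}{N}\sum_{i,j} \E D_{ij}^2$. Since $\Delta_{ij}D_{ij} = 2D_{ij}$, \eqref{eq: adjoint} gives $\E D_{ij}^2 = 2\E[ZD_{ij}]$. As $Z$ has mean 0 and variance 1, Cauchy--Schwarz and \eqref{eq: pair variance} give
\begin{equation} \label{eq: energy}
\mathcal{E} = 2\Cov\Big(Z,\ \frac{1}{N}\sum_{i,j} D_{ij}\Big) \leq 2\sqrt{K\mathcal{E}}, \qquad \text{so that } \mathcal{E} \leq 4K.
\end{equation}

\item Apply Lemma \ref{le: swap} to each $v_k/\sigma$, with $A = \bar{\eta}_k$, and sum over $k$. This yields
\begin{equation} \label{eq: identity Z}
\E[ZF] = \frac{1}{N}\sum_{i,j} \E[g_{ij}\,\Delta_{ij}F] \qquad \text{for every } F,
\end{equation}
where $g_{ij}$ is now a sum over the at most $d$ indices $k$ with $i \in \bar{\eta}_k$, each contributing a function of $X_{\bar{\eta}_k}$ bounded by $dC/\sigma$. Thus $g_{ij}$ is a function of $X_{U_i}$, and $|g_{ij}| \leq \varepsilon$. Let $\Gamma = \frac{1}{N}\sum_{i,j} g_{ij}D_{ij}$. Taking $F = Z$ in \eqref{eq: identity Z} and $y_{ij} = g_{ij}D_{ij}$ in \eqref{eq: pair variance} shows that
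\begin{equation} \label{eq: Gamma}
\E\Gamma = 1, \qquad \Var \Gamma \leq K\varepsilon^2\mathcal{E}.
\end{equation}

\item Given a 1-Lipschitz $h$, take $\phi$ from Theorem \ref{th: stein}. By Taylor's theorem,
\[ \Delta_{ij}\phi(Z) = \phi(Z) - \phi(Z - D_{ij}) = \phi'(Z)D_{ij} + R_{ij}, \qquad |R_{ij}| \leq D_{ij}^2. \]
It follows that
\begin{align}
\nonumber |\E h(Z) - \E h(\xi)| & = \big|\E[\phi'(Z) - Z\phi(Z)]\big| \\
& = \Big|\E[\phi'(Z)(1-\Gamma)] - \frac{1}{N}\sum_{i,j}\E[g_{ij}R_{ij}]\Big| \label{eq: final 1} \\
& \leq \varepsilon\sqrt{K\mathcal{E}} + \varepsilon\mathcal{E} \ \leq\ 6K\varepsilon, \label{eq: final 2}
\end{align}
where \eqref{eq: final 1} is \eqref{eq: identity Z} with $F = \phi(Z)$, and \eqref{eq: final 2} uses $|\phi'| \leq 1$, \eqref{eq: Gamma}, and then \eqref{eq: energy}.
\end{enumerate}
Since $6K\varepsilon = 144d^8C/\sigma$, the proof is complete.
\end{proof}

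\begin{remark}
For convergence in distribution, Theorem \ref{th: stein} is not needed. Step 3 with $\phi(z) = e^{\mathrm{i}tz}$ shows that $\chi(t) = \E e^{\mathrm{i}tZ}$ satisfies $|\chi'(t) + t\chi(t)| \leq 2K\varepsilon(|t|+t^2)$. As $K\varepsilon \rightarrow 0$, the derivative of $e^{t^2/2}\chi(t)$ therefore tends to zero uniformly on bounded sets, and $\chi(t) \rightarrow e^{-t^2/2}$.
\end{remark}

\subsection{Proof of Lemmas \ref{le: swap} and \ref{le: variance}} \label{sec: lemmas}

\begin{proof}[Proof of Lemma \ref{le: swap}]
For $i \in A$, let $S_i = \{\ell \in A : \ell < i\}$ and $m_i = \E[v \mid X_{S_i}, X_i]$. Given $X_{S_i}$, the multiset of remaining treatments $\{X_j : j \notin S_i\}$ is known, and $X_i$ is a uniform draw from it. Hence $\E[m_i \mid X_{S_i}]$ is the average of $m_i(X^{ij})$ over all $j \in [N] \setminus S_i$. By telescoping,
\[ v - \E v = \sum_{i \in A} \big(m_i - \E[m_i \mid X_{S_i}]\big) = \sum_{i \in A} \frac{1}{N - |S_i|} \sum_{j \notin S_i} \Delta_{ij}m_i. \]
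Multiplying by $F$, taking expectations, and applying \eqref{eq: adjoint} gives the identity, with
\[ g_{ij} = \frac{N}{N - |S_i|}\, 1\{j \notin S_i\}\, m_i. \]
The norm bounds hold because $\|m_i\|_q \leq \|v\|_q$ and $N/(N-|S_i|) \leq 1 + |S_i| \leq |A|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le: variance}]
Let $v$ and $w$ be functions of $X_A$ and $X_B$, with $A$ and $B$ disjoint. Take $F = w$ in Lemma \ref{le: swap}. For $i \in A$ we have $\Delta_{ij}w = 0$ unless $j \in B$, so at most $|A||B|$ terms remain. By Cauchy--Schwarz and \eqref{eq: adjoint},
\begin{equation} \label{eq: disjoint}
|\Cov(v,w)| \leq \frac{2|A|^2|B|}{N}\, \|v\|_2\|w\|_2.
\end{equation}
Using \eqref{eq: disjoint} if $B_a$ and $B_b$ are disjoint, and Cauchy--Schwarz if they are not,
\[ |\Cov(y_a,y_b)| \leq c_{ab}\,\frac{\E y_a^2 + \E y_b^2}{2}, \qquad c_{ab} = |B_a \cap B_b| + \frac{2s|B_a||B_b|}{N}. \]
The matrix $(c_{ab})$ is symmetric. Its row sums are at most $sr + 2s^2r \leq 3s^2r$, since $\sum_b |B_a \cap B_b| \leq sr$ and $\sum_b |B_b| \leq rN$. Summing over $a$ and $b$ gives the claim.
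\end{proof}

\section{Proof of Theorem \ref{th: coverage}} \label{sec: coverage proof}

The division into near and far pairs, and into large and small variances, follows \citet{choi2023}. Lemma \ref{le: variance} and \eqref{eq: disjoint} replace his concentration and counting arguments.

\begin{proof}[Proof of Theorem \ref{th: coverage}]
Write $V = V(\theta^*)$, $\sigma^2 = \Var\tau$, and $d = d_{\max}+1$. By \ref{item: mean}, \ref{item: theta}, and iterated expectation, $\E\tau = 0$ and $\E V = \E\tau^2 = \sigma^2$.

We next show that $\Var V = O(N)$. Each term $\theta_i^*\theta_j^*Q_{ij}$ of $V$ is a function of $(X_i,X_j)$. Call the pair $(i,j)$ near if $\bar{\eta}_i$ meets $\bar{\eta}_j$, and far otherwise.
\begin{enumerate}
\item Each unit is near at most $d^2$ units, and $|Q_{ij}| \leq C^2$. By Lemma \ref{le: variance} with $s = 2$ and $r = 2d^2$, the sum over near pairs has variance $O(N)$.
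\item For a far pair and $a,b \in \{0,1\}$, the variables $u_i1\{X_i = a\}$ and $u_j1\{X_j = b\}$ have mean zero and depend on disjoint neighborhoods, by \ref{item: mean} and \ref{item: u}. By \eqref{eq: disjoint}, their product has mean at most $2d^3C^2/N$ in absolute value. Dividing by $P(X_i = a, X_j = b) \geq \rho(\rho - 1/N)$ gives $Q_{ij} = O(1/N)$, uniformly over far pairs. By Lemma \ref{le: variance} with $s = 2$ and $r = 2N$, the sum over far pairs also has variance $O(N)$.
\end{enumerate}

Since $\theta^* \in \Theta$ implies $\hat{\psi} \leq \psi$, it remains to check \eqref{eq: accept} for $\theta = \theta^*$. Along the experiments with $\sigma^2 \geq N^{3/5}$, we have $\Var(V/\sigma^2) = O(N^{-1/5})$, so $V/\sigma^2 \rightarrow 1$ in probability. By Theorem \ref{th: clt} and Slutsky's theorem, the first inequality in \eqref{eq: accept} then holds with probability tending to $1-2\alpha$. Along the remaining experiments, Chebyshev's inequality gives $P(|\tau| > N^{1/3}) \leq N^{3/5-2/3}$, so the second holds with probability tending to 1.
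\end{proof}

\end{document}
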